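\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{defnt}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\hg}{\hat{\gamma}}

\title{How Fast Can the Gain Bounds of Input-Output $\rho/\mu$ Approximations Converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tarraf's input-output construction approximates a plant over finite alphabets by machines that store its last $i$ input-output pairs, and certifies the $i^{th}$ machine by a bound $\hg_i$ on its error gain. We ask how fast these bounds can approach zero without reaching it. For unit weights, we show that either they vanish at a finite index or $\hg_1+\dots+\hg_n\ge\log^*n-O(1)$, where $\log^*$ is the iterated logarithm. In particular, bounds that never vanish cannot decay exponentially, or even like $i^{-1-\epsilon}$. We construct a plant that attains this limit up to an additive constant. We also show that a positive non-increasing rate $\psi(i)=o(1/(i\ln i))$ admits a plant with $0<\hg_i=O(\psi(i))$ if and only if $\liminf_k\sum_{i=k}^{2^k}\psi(i)>0$. Finally, for plants with $p\ge2$ output symbols and no control input, we show that $\log^*n$ is replaced by $\log_pn$, which is sharp to leading order.
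\end{abstract}

\section{Introduction}

\subsection{Motivation}

A finite state model of a hybrid plant is useful for control design when it comes with a certificate of its accuracy. In the $\rho/\mu$ framework \cite{Tarraf12}, the certificate is a gain condition on the approximation error. Tarraf \cite{Tarraf13} gave a general construction of such models: The state of the $i^{th}$ model $M_i$ is the window of the last $i$ input-output pairs. The exact error gain $\gamma_i$ is generally out of reach, so synthesis relies on an upper bound $\hg_i$ that is read off the transition graph of $M_i$. When synthesis fails, the designer lengthens the window and tries again.

The number of states grows exponentially with $i$ as soon as there are two input symbols, so it matters what a longer window can buy. The bounds are non-increasing, and for some plants they reach zero. For the other plants, experience with truncating stable linear systems suggests that the well behaved ones should have exponentially decaying bounds. We show that no such plant exists, and we locate the boundary of what is possible.

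\subsection{Overview of the Contribution}

We use unit weights, for which gains are error frequencies. Remark \ref{Rem:Weights} covers other weights. Call a plant \emph{non-terminating} if $\hg_i>0$ for all $i$, and write $\Gamma_n=\hg_1+\dots+\hg_n$.

\begin{enumerate}
\item Every non-terminating plant has $\Gamma_n\ge\log^*n-C$, where $C$ depends only on the alphabet sizes (Theorem \ref{Thm:Lower}). A plant with two input symbols and three output symbols has $\Gamma_n=\log^*n+O(1)$ (Theorem \ref{Thm:Attained}).

\item Let $\psi$ be positive and non-increasing, with $\psi(i)=o(1/(i\ln i))$. Some non-terminating plant has $\hg_i=O(\psi(i))$ if and only if $\liminf_k\sum_{i=k}^{2^k}\psi(i)>0$ (Theorem \ref{Thm:Rates}). In particular, the rate
\[
\lambda(i)=\frac{1}{i\cdot\ln i\cdot\ln\ln i\cdots},
\]
with the product taken over all iterated logarithms exceeding $1$, is attainable, while no rate $o(\lambda(i))$ is.

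\item A non-terminating plant with $p$ output symbols and no control input has $\Gamma_n\ge\log_pn-2$, and the leading term is sharp for every $p\ge2$ (Theorem \ref{Thm:Autonomous}). Thus positive bounds of order $o(1/i)$ require a control input.
\end{enumerate}

The lower bounds make no regularity assumption on the dynamics. The plants attaining them are symbolic, and we do not claim that they have smooth or piecewise linear realizations. The limits concern the verified bounds: The exact gains can be positive and decay arbitrarily fast (Proposition \ref{Prop:Exact}).

\subsection{Related Work}

The bounds $\hg_i$ were introduced and shown to be monotone in \cite{Tarraf13}, building on the cycle criterion of \cite{TMD08}. Fan and Tarraf \cite{FT16} gave conditions under which the output of a quantized linear system can be predicted exactly with finite memory. Window models also underlie $l$-complete approximations \cite{MR99}. We are not aware of earlier results on the possible decay rates of $\hg_i$.

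The closest results are gap theorems in combinatorics on words. In that language, the final states of $M_i$ form a graph of Rauzy type, and without a control input $\hg_i$ is the largest frequency of right special factors along a cycle. The Morse--Hedlund theorem \cite{MH38} gives at least one such factor of each length in an aperiodic sequence, but says nothing about its frequency. Melnikov and Mitrofanov \cite{MM20}, following work on periodic words (see \cite{BC13}), showed that a non-periodic uniformly recurrent binary sequence has at least $(1-o(1))\log_3n$ minimal forbidden words of length at most $n$, for infinitely many $n$. These results count words in a single sequence. Ours concern frequencies and allow free inputs, which is the source of the $\log^*$ scale.

For stationary processes, Kalikow, Katznelson and Weiss \cite{KKW92} studied determination of the present by a finite portion of the past, Blume \cite{Blume97} studied the possible growth of block entropies, and Sharan et al.\ \cite{SKLV18} gave upper bounds on the error of short windows. Those works average over a given probability law, whereas $\hg_i$ is a worst case over the cycles of the model.

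We borrow several techniques. Lemma \ref{Lem:Key} shortens a minimal witness, as in crossing sequence arguments \cite{Hennie65}. Nested counters, each maintained with the help of the one below, appear in \cite{Gacs01,DRS12}. Section \ref{SSec:Autonomous} uses the principle behind antidictionary compression \cite{CMRS00}, that forced symbols carry no information. It also uses Toeplitz sequences \cite{JK69} and synchronizing prefixes \cite{Gilbert60}.

\subsection{Organization and Notation}

Section \ref{Sec:Prelim} reviews the models and their gain bounds, and Section \ref{Sec:Problem} states the problem. Section \ref{Sec:Lower} proves the general lower bound. Section \ref{Sec:Construction} constructs the extremal plants, which are analyzed in Section \ref{Sec:Properties}. Section \ref{Sec:Input} examines the role of the control input, and Section \ref{Sec:Conclusions} concludes.

For a sequence $z$, we write $z[s,t)$ for the word $z(s)\cdots z(t-1)$. Such a word is a \emph{factor} of $z$, and an \emph{$i$-factor} if its length is $i$. We write $\log^*x$ for the number of applications of $\ln$ needed to bring $x$ to a value at most $1$. Formally, $\lambda(x)=1/x$ on $[1,e]$ and $\lambda(x)=\lambda(\ln x)/x$ for $x>e$. This function is decreasing and is $o(1/(x\ln x))$. Substitution gives $\int_x^{e^x}\lambda=1$ for all $x\ge1$, and hence
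\begin{equation}
\label{Eq:Lambda}
\sum_{i=1}^n\lambda(i)=\log^*n+O(1),\qquad \lim_{k\to\infty}\sum_{i=k}^{2^k}\lambda(i)=1.
\end{equation}

\section{Preliminaries}
\label{Sec:Prelim}

\subsection{The Input-Output Construction}

As in \cite{Tarraf13}, a plant $P$ is a system
\begin{equation}
\label{Eq:Plant}
x(t+1)=f(x(t),u(t)),\qquad y(t)=g(x(t)).
\end{equation}
The state lies in a Euclidean space, $x(0)$ is arbitrary, and $f,g$ are arbitrary maps. The input and output take values in finite alphabets $\U$ and $\Y$, with $|\U|=m$ and $|\Y|=p$. We omit the performance output, which does not affect the error gains.

A word over $\Y\times\U$ is \emph{feasible} if it equals $(y(0),u(0))\cdots(y(j-1),u(j-1))$ for some trajectory of $P$. For such a word $q$, let $X(q)$ be the set of values of $x(j)$ over these trajectories, and let $Y(q)=g(X(q))$. We call $q$ \emph{ambiguous} if $|Y(q)|\ge2$. Three facts follow directly from (\ref{Eq:Plant}):
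\begin{enumerate}[(F1)]
\item Factors of feasible words are feasible.
\item If $vq$ is feasible, then $\emptyset\ne Y(vq)\subseteq Y(q)$.
\item If $q$ is feasible and $u\in\U$, then $q\,(y,u)$ is feasible if and only if $y\in Y(q)$.
\end{enumerate}

The state set $\mathcal{Q}_i$ of the machine $M_i$ consists of the feasible words of length at most $i$ and an absorbing state $q_\emptyset$. The machine starts at the empty word. On reading $(y,u)$, it appends this pair to its state and keeps at most the last $i$ pairs, moving to $q_\emptyset$ if the result is infeasible. In a state $q\ne q_\emptyset$ it predicts an output $g_i(q)\in Y(q)$, and the \emph{output map} $g_i$ is otherwise arbitrary.

\subsection{Gains and Gain Bounds}

Gains are measured with a weight $\rho_\Delta$ on the input and a weight $\mu_\Delta$ on the prediction error. By \emph{unit weights} we mean that $\rho_\Delta\equiv1$, and that $\mu_\Delta$ equals $1$ on a wrong prediction and $0$ on a correct one. The \emph{exact gain} $\gamma_i$ is then the supremum, over trajectories of $P$, of the upper density of the times at which $M_i$ errs.

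Let $e(q)=1$ if $q$ is ambiguous, and $e(q)=0$ for all other states. The \emph{gain bound} $\hg_i$ is the infimum of those $\gamma$ for which
\begin{equation}
\label{Eq:Bound}
\inf_{T\ge0}\sum_{t=0}^T\big(\gamma-e(q(t))\big)>-\infty
\end{equation}
along every run of $M_i$, whether or not $P$ can generate that run. It does not depend on the output map, and $\gamma_i\le\hg_i$ \cite[Lemma 5]{Tarraf13}.

\begin{defnt}
An \emph{$i$-loop} is a periodic sequence $z\in(\Y\times\U)^{\Z}$ all of whose $i$-factors are feasible.
\end{defnt}

The following restates the cycle criterion of \cite{TMD08}.

\begin{prop}
\label{Prop:Loops}
The bound $\hg_i$ is the maximum, over $i$-loops $z$, of the density of the times $t$ at which $z[t-i,t)$ is ambiguous. Moreover, $\hg_{i+1}\le\hg_i$.
\end{prop}

\begin{proof}
A finite run decomposes into simple cycles and a path of bounded length. Hence (\ref{Eq:Bound}) holds on all runs exactly when $\gamma$ is at least the largest mean of $e$ over a reachable cycle. Cycles at $q_\emptyset$ have mean zero. All other cycles consist of feasible words of length $i$, which are reachable, and the closed walks on these words are the $i$-loops. Monotonicity follows from (F1) and (F2).
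\end{proof}

\begin{remark}
\label{Rem:Weights}
In \cite{Tarraf13}, $\rho_\Delta$ may be any non-negative function that is not identically zero, and $\mu_\Delta$ may assign different positive costs, say in $[\mu_-,\mu_+]$, to different errors. Then $e(q)\in[\mu_-,\mu_+]$ on ambiguous states, and $e(q)=0$ elsewhere. The resulting bound vanishes exactly when $\hg_i$ does, and it is at least $\mu_-\hg_i/\max\rho_\Delta$. If $\rho_\Delta>0$, it is at most $\mu_+\hg_i/\min\rho_\Delta$. Our lower bounds on $\Gamma_n$ therefore hold for all weights up to a constant factor, and Theorem \ref{Thm:Rates} holds unchanged whenever $\rho_\Delta>0$.
\end{remark}

\section{Problem Setup}
\label{Sec:Problem}

If $\hg_i=0$, then no ambiguous state lies on a cycle, so $M_i$ errs at most $|\mathcal{Q}_i|$ times on any trajectory. We are interested in the non-terminating plants, for which no index has this property. Weights are unit weights from now on, and $\Gamma_n=\sum_{i=1}^n\hg_i$. We ask two questions:
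\begin{enumerate}
\item How slowly can $\Gamma_n$ grow for a non-terminating plant? In particular, can it be bounded?
\item For which rates $\psi$ does some non-terminating plant satisfy $\hg_i=O(\psi(i))$?
\end{enumerate}

\section{A Limit on the Speed of Convergence}
\label{Sec:Lower}

Throughout this section, $a=mp$. A positive bound requires $p\ge2$, and hence $a\ge2$.

\subsection{Shortening a Loop}

If $\hg_n$ is small and positive, then the shortest loop through an ambiguous state is long. We show that small values of the preceding bounds would allow that loop to be shortened.

\begin{lemma}
\label{Lem:Key}
Consider a plant (\ref{Eq:Plant}) and integers $1\le k<n$ with $\hg_n>0$. Then
\begin{equation}
\label{Eq:Key}
\sum_{j=k}^{n-1}\hg_j+(n+a^k)\,\hg_n\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Among the $n$-loops with an ambiguous $n$-factor, choose one, $z$, whose period $\ell$ is as small as possible. Shift it so that $z[0,n)$ is ambiguous. By Proposition \ref{Prop:Loops}, $\hg_n\ge1/\ell$.

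Call $s$ a \emph{cut} if $z[s,s+j)$ is unambiguous for all $k\le j<n$. By (F1), $z$ is a $j$-loop for each such $j$. The cuts therefore have density at least $1-\sum_{j=k}^{n-1}\hg_j$. They have the following property, for any word $v$:
\begin{equation}
\label{Eq:Extend}
\text{if $s$ is a cut and $v\,z[s,s+k)$ is feasible, then $v\,z[s,s+j)$ is feasible for $k\le j\le n$.}
\end{equation}
Indeed, suppose that $v\,z[s,s+j)$ is feasible, where $k\le j<n$. The set $Y(z[s,s+j))$ is a singleton, and its element is the output component of $z(s+j)$, since $z[s,s+j+1)$ is feasible. By (F2), $Y(v\,z[s,s+j))$ is the same singleton. By (F3), $v\,z[s,s+j+1)$ is feasible.

Now suppose that there are cuts $s,s'$ with $n\le s<s'\le\ell$ and $z[s,s+k)=z[s',s'+k)$. Let $z'$ be the periodic repetition of the word $z[s',\ell+s)$. This word has length at least $n$ and less than $\ell$, and it contains the ambiguous factor $z[\ell,\ell+n)$. An $n$-factor of $z'$ either is a factor of $z$ or has the form
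\[
z[s-l,s)\;z[s',s'+n-l),\qquad 0<l<n.
\]
If $n-l\le k$, this word equals $z[s-l,s-l+n)$ and is feasible. If $n-l>k$, its prefix $z[s-l,s)\,z[s',s'+k)=z[s-l,s+k)$ is feasible, and (\ref{Eq:Extend}) applied at $s'$ shows that the whole word is feasible. Thus $z'$ is an $n$-loop, which contradicts the minimality of $\ell$.

Distinct cuts in $[n,\ell]$ are therefore followed by distinct words of length $k$, so $[1,\ell]$ contains at most $n+a^k$ cuts. Hence
\[
1-\sum_{j=k}^{n-1}\hg_j\le\frac{n+a^k}{\ell}\le(n+a^k)\,\hg_n.\qedhere
\]
\end{proof}

\subsection{Accumulation of the Bounds}

\begin{lemma}
\label{Lem:Block}
Consider a plant (\ref{Eq:Plant}) and an integer $k\ge1$ with $\hg_{a^{2k}}>0$. Then
\[
\sum_{k\le j<a^{2k}}\hg_j\ge1-a^{-k/2}.
\]
\end{lemma}

\begin{proof}
Let $K=a^k>k$ and $E_n=1-\sum_{j=k}^{n-1}\hg_j$. For $K\le n<K^2$ we have $\hg_n>0$, so (\ref{Eq:Key}) gives $E_n\le2n\hg_n$. Hence $E_{n+1}=E_n-\hg_n\le(1-\frac1{2n})E_n$. Since $E_K\le1$,
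\[
E_{K^2}\le\prod_{n=K}^{K^2-1}\Big(1-\frac1{2n}\Big)\le\exp\Big(-\frac12\sum_{n=K}^{K^2-1}\frac1n\Big)\le K^{-1/2}.\qedhere
\]
\end{proof}

\begin{thm}
\label{Thm:Lower}
There is a constant $C$, depending only on $mp$, such that for every plant (\ref{Eq:Plant}) and every $n$ with $\hg_n>0$,
\[
\Gamma_n\ge\log^*n-C.
\]
In particular, a non-terminating plant satisfies $\sum_i\hg_i=\infty$ and $\limsup_i\hg_i/\lambda(i)\ge1$.
\end{thm}

\begin{proof}
Let $k_0=1$ and $k_{r+1}=a^{2k_r}$, and choose $R$ with $k_R\le n<k_{R+1}$. Applying Lemma \ref{Lem:Block} to $k_0,\dots,k_{R-1}$ gives
\[
\Gamma_n\ge R-\sum_{k\ge1}2^{-k/2}\ge R-3.
\]
Choose $c\ge1$ with $c-\ln c\ge2\ln a$. Then $ck_{r+1}\le\exp(ck_r)$ for all $r$, so $\log^*n\le R+1+\log^*c$. This proves the inequality. The last statement follows from it and (\ref{Eq:Lambda}).
\end{proof}

\begin{remark}
Since $|\mathcal{Q}_i|\ge m^i$, a non-terminating plant with $m\ge2$ has $\hg_i\ge(\log_m|\mathcal{Q}_i|)^{-1-\epsilon}$ for infinitely many $i$, for each $\epsilon>0$. Its bounds thus cannot decay like a power of the size of the model.
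\end{remark}

\section{Construction of Extremal Plants}
\label{Sec:Construction}

\subsection{Inspiration for the Construction}

To make $\hg_i$ small, windows of length $i$ must force ambiguous states to be far apart. Lemma \ref{Lem:Key} leaves room for this, because $k$ input symbols can hold a counter with exponentially many values.

Our plant requires its input to display a hierarchy of clocks, and it breaks down permanently if a clock is ever wrong. Clock $k$ is displayed and tested only at rare times, which are announced by clock $k-1$. A test compares two consecutive displays, and it creates ambiguity only for windows too short to contain it. If clock $k$ is tested every $N$ steps, it contributes about $1/N$ to each of about $N$ bounds, for a total of $1$. In exchange, it announces times that are exponentially rarer. This accounts for the growth $\log^*n$. Spacing the tests unevenly spreads each unit of cost over many scales, which allows us to follow a prescribed rate.

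\subsection{Details of the Construction}

\begin{defnt}
\label{Def:Schedule}
Consider powers of two $N_0<N_1<\cdots$ and sets $S_0,S_1,\ldots\subseteq\Z$, with $S_0=N_0\Z$. Put
\[
b_k=\log_2N_{k+1}\ \ (k\ge0),\qquad D_0=N_0,\qquad D_k=b_kN_{k-1}\ \ (k\ge1).
\]
For $t\in S_k$, the \emph{gap} $d_k(t)$ is the distance from $t$ to the preceding element of $S_k$. These data form a \emph{schedule} if
\begin{enumerate}[a)]
\item $2b_0+5\le N_0$,
\item $S_k+N_k=S_k$ and $N_k\Z\subseteq S_k\subseteq N_{k-1}\Z$ for all $k\ge1$,
\item $d_k(t)>D_k$ for all $k\ge1$ and $t\in S_k$.
\end{enumerate}
\end{defnt}

Membership in $S_k$ and the gap $d_k$ depend only on residues modulo $N_k$, and we apply them to residues as well. Let $r_k=D_k+\max_td_k(t)$. We have $D_k\le N_k\le D_{k+1}$ and $r_k\le2N_k<r_{k+1}$.

Given a schedule, we define a plant with $\U=\{0,1\}$ and $\Y=\{0,1,\dagger\}$.

\medskip
\noindent{\bf Cells:} A \emph{cell} is a binary word of length $N_0$ of the form
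\[
110\,\alpha_10\,\alpha_20\cdots\alpha_{b_0}0\,\sigma0\,0\cdots0.
\]
Its \emph{value} is the residue modulo $N_1$ with binary digits $\alpha_1,\dots,\alpha_{b_0}$. We call $\sigma$ its \emph{spare bit}, and write $\pi=2b_0+3$ for the offset of that bit. A cell ends with $0$ and contains $11$ only at its start, so two occurrences of cells never overlap.

\medskip
\noindent{\bf Markers and Clocks:} For a binary sequence $u$, we recursively define $k$-markers, and at each $k$-marker $t$ a residue $c_k(t)$ modulo $N_{k+1}$.

\smallskip
\noindent$\rhd$ A time $t$ is a \emph{$0$-marker} if $u[t-N_0,t)$ is a cell, and $c_0(t)$ is the value of that cell.

\smallskip
\noindent$\rhd$ For $k\ge1$, a time $t$ is a \emph{$k$-marker} if it is a $(k-1)$-marker, $c_{k-1}(t)\in S_k$, and, when $k\ge2$, $c_{k-2}(t)=0$. The binary digits of $c_k(t)$ are
\[
u(t-jN_{k-1}+\pi),\qquad j=1,\dots,b_k.
\]

\noindent The word $u[t-D_k,t)$ determines whether $t$ is a $k$-marker, the value $c_k(t)$, and also whether $t$ is a $(k+1)$-marker.

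\medskip
\noindent{\bf Tests:} At a $k$-marker $t$, let $d=d_k(c_{k-1}(t))$ if $k\ge1$, and $d=N_0$ if $k=0$. The word $u[t-d-D_k,t)$ is called a \emph{test of level $k$}. It is \emph{passed} if $t-d$ is a $k$-marker and
\[
c_k(t)\equiv c_k(t-d)+d\pmod{N_{k+1}},
\]
and it is \emph{failed} otherwise. Being a test of level $k$ and being passed are properties of the word itself. A test of level $k$ has length at most $r_k$.

\medskip
\noindent{\bf The Plant:} The states are the finite binary words, and $f(x,u)$ is the word $x$ followed by $u$. We set $g(x)=\dagger$ if some factor of $x$ is a failed test. Otherwise $g(x)$ is the parity of the highest level of a test that is a suffix of $x$, or $0$ if there is no such test. To obtain the form (\ref{Eq:Plant}) on the real line, enumerate the words by the non-negative integers and let all other real numbers behave like the empty word.

\section{Properties of the Construction}
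\label{Sec:Properties}

\subsection{Estimates on the Gains}

We first show that passed tests force the clocks to keep time.

\begin{prop}
\label{Prop:Clock}
Consider a schedule and a sequence $u\in\{0,1\}^{\Z}$ containing no failed test of level at most $k$. There is an integer $\theta_k$ such that $c_k(t)\equiv t-\theta_k\pmod{N_{k+1}}$ at every $k$-marker $t$.
\end{prop}

\begin{proof}
We use induction on $k$. Let $t'<t$ be $k$-markers, and let $d$ be as in the test at $t$. We claim that $t'\le t-d$. For $k=0$, this holds because cells do not overlap. For $k\ge1$, both markers lie in $\theta_{k-1}+S_k$ by the induction hypothesis, and $t-d$ is the predecessor of $t$ in that set.

Since the test is passed, $t-d$ is a $k$-marker and $c_k(t-d)-(t-d)\equiv c_k(t)-t$. Repeating this step, we arrive exactly at $t'$. Thus $c_k(t)-t$ has the same residue at all $k$-markers.
\end{proof}

\begin{lemma}
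\label{Lem:Upper}
Consider the plant of a schedule. For all $k\ge1$ and $i>r_{k-1}$,
\[
\hg_i\le\frac1{N_k}\Big|\big\{s\in S_k\cap[0,N_k):\ s=0\ \text{ or }\ d_k(s)+D_k>i\big\}\Big|.
\]
\end{lemma}

\begin{proof}
Let $z=(y,u)$ be an $i$-loop. In a feasible word, the output $\dagger$ can only be followed by $\dagger$. Since $z$ is periodic and $i\ge2$, either all its outputs equal $\dagger$ or none does. In the first case no $i$-factor is ambiguous, so assume the second.

Each $(i-1)$-factor of $u$ is then a suffix of a plant state whose output is not $\dagger$. Since $r_{k-1}\le i-1$, the sequence $u$ contains no failed test of level at most $k-1$. Let $\theta=\theta_{k-1}$ be given by Proposition \ref{Prop:Clock}.

Suppose that $q=z[t-i,t)$ is ambiguous. Every $x\in X(q)$ ends with $u[t-i,t)$. Deleting the last letter of $x$ gives a state with output $y(t-1)\ne\dagger$, so $g(x)$ is determined by the tests that are suffixes of $x$. Those of length at most $i$ are the same for all $x\in X(q)$. Hence some $x\in X(q)$ ends with a test of length greater than $i$, and the level $l$ of that test is at least $k$.

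The end of $x$ is therefore a $k$-marker. This fact and the value of $c_{k-1}$ there are determined by the last $D_{k-1}\le i$ letters. So $t$ is a $k$-marker of $u$, with the same value of $c_{k-1}$. Let $s\in S_k\cap[0,N_k)$ represent that value, so that $t\equiv\theta+s\pmod{N_k}$. If $l=k$, the test has length $d_k(s)+D_k>i$. If $l>k$, the end of $x$ is a $(k+1)$-marker, and so $s=0$. The claim now follows from Proposition \ref{Prop:Loops}.
\end{proof}

Next we show that these plants are non-terminating. In fact, even their exact gains are positive.

\begin{lemma}
\label{Lem:Positive}
Consider the plant of a schedule. For every $i$ and every choice of output map, $0<\gamma_i\le\hg_i$.
\end{lemma}

\begin{proof}
We build an input $u\in\{0,1\}^{\Z}$ that passes all tests. For each $t\in N_0\Z$, place a cell of value $t\bmod N_1$ on $[t-N_0,t)$. For $k\ge1$ and $t\in S_k$, write the digits of $t\bmod N_{k+1}$ into the spare bits of the cells starting at $t-jN_{k-1}$, $1\le j\le b_k$. Set the other spare bits to $0$. By c), these starting points lie strictly inside the gap of $S_k$ that ends at $t$. By b), the starting points used at higher levels lie in $N_k\Z\subseteq S_k$. No bit is therefore assigned twice. By induction on $k$, the $k$-markers of $u$ are exactly the points of $S_k$, and $c_k(t)\equiv t$ at each of them. All tests are thus passed.

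Apply $u(0),u(1),\dots$ to the plant, starting from the empty word. For each fixed $k$, the output at all large times $t\in S_k\setminus S_{k+1}$ is the parity of $k$.

Choose $K\ge1$ with $N_{K-1}\ge i+N_0$, and consider large $t\in N_K\Z$. No cell meeting $[t-i,t)$ starts at a multiple of $N_{K-1}$. These cells therefore carry only clocks of level below $K$, whose contents are $N_K$-periodic. Likewise, no time in $[t-i,t)$ belongs to $S_K$, and $S_0,\dots,S_{K-1}$ are $N_K$-periodic. So the inputs and outputs on $[t-i,t)$ are the same for all large $t\in N_K\Z$, and $M_i$ makes the same prediction at all these times.

The sets $N_K\Z\setminus S_{K+1}$ and $N_{K+1}\Z\setminus S_{K+2}$ are periodic subsets of $N_K\Z$, and they are non-empty by c). The output is eventually the parity of $K$ on the first, and the parity of $K+1$ on the second. Hence $M_i$ errs on a set of positive density.
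\end{proof}

\subsection{Attaining the Limit}

\begin{thm}
\label{Thm:Attained}
There is a non-terminating plant with $m=2$ and $p=3$ for which $\Gamma_n=\log^*n+O(1)$.
\end{thm}

\begin{proof}
Let $N_0=2^{10}$, $N_{k+1}=2^{\sqrt{N_k}}$ and $S_k=N_k\Z$. Then $b_0=32$, and for $k\ge1$,
\[
\frac{D_k}{N_k}=\frac{(\log_2N_k)^2}{\sqrt{N_k}}.
\]
These ratios are less than $1$ and have a finite sum. We thus have a schedule, and its plant is non-terminating by Lemma \ref{Lem:Positive}. Lemma \ref{Lem:Upper} gives $\hg_i\le1/N_k$ for $i>r_{k-1}$. For $r_{k-1}<n\le r_k$, it follows that
\[
\Gamma_n\le r_0+\sum_{j=1}^k\frac{r_j}{N_j}=r_0+\sum_{j=1}^k\Big(1+\frac{D_j}{N_j}\Big)=k+O(1).
\]
The numbers $\beta_j=\sqrt{N_j}/4\ge8$ satisfy $\beta_{j+1}=4^{\beta_j-1}\ge e^{\beta_j}$. Since $n>\beta_{k-1}$, we have $\log^*n\ge k-1$. This proves the upper bound, and Theorem \ref{Thm:Lower} gives the lower bound.
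\end{proof}

\subsection{The Attainable Rates}

We now use uneven schedules to show that, for monotone rates of order $o(1/(i\ln i))$, Lemma \ref{Lem:Block} is the only obstruction.

\begin{thm}
\label{Thm:Rates}
Consider a positive non-increasing sequence $\psi$ with $\psi(i)=o(1/(i\ln i))$. There is a non-terminating plant with $\hg_i=O(\psi(i))$ if and only if
\begin{equation}
\label{Eq:Test}
\liminf_{k\to\infty}\ \sum_{i=k}^{2^k}\psi(i)>0.
\end{equation}
When (\ref{Eq:Test}) holds, the plant can be chosen with $m=2$, $p=3$, and $\gamma_i>0$ for all $i$ and all output maps.
\end{thm}

\begin{proof}
Let $\Psi(x)=\sum_{i\le x}\psi(i)$. The assumption on $\psi$ implies that
\begin{equation}
\label{Eq:Slow}
\Psi(x^c)-\Psi(x)\to0\quad\text{as }x\to\infty,\text{ for each fixed }c>1.
\end{equation}
If a non-terminating plant has $\hg_i\le C\psi(i)$, then Lemma \ref{Lem:Block} gives $\sum_{k\le i<a^{2k}}\psi(i)\ge(1-o(1))/C$. Since $a^{2k}$ is a fixed power of $2^k$, (\ref{Eq:Test}) follows from (\ref{Eq:Slow}).

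Conversely, assume (\ref{Eq:Test}). Choose $\delta>0$ with $\Psi(2^x)-\Psi(x)\ge5\delta$ for all large integers $x$. In particular, $\Psi$ is unbounded.

\smallskip
\noindent\emph{The periods.} Let $T_j$ be the least power of two with $\Psi(T_j)\ge j\delta$. By (\ref{Eq:Slow}), $\Psi(T_j)=j\delta+o(1)$. For large $j$ we thus have $T_{j+1}\ge T_j^3$, again by (\ref{Eq:Slow}), and $T_{j+4}<2^{T_j}$, by the choice of $\delta$. Put
\[
N_k=T_{J+2k},\qquad R_k=T_{J+2k-1},
\]
where $J$ is a large constant. Then $b_0<T_{J-2}\le N_0^{1/9}$, which gives a). For $k\ge1$ we have $b_k<N_{k-1}$, so $D_k<N_{k-1}^2$. By (\ref{Eq:Slow}), we may also take $J$ so large that for all $k\ge1$,
\begin{equation}
\label{Eq:Mass}
\Psi(R_k)-\Psi(2N_{k-1}^2)\ge\delta/2,\qquad\Psi(N_k)-\Psi(R_k)\ge\delta/2.
\end{equation}

\noindent\emph{The gaps.} Fix $k\ge1$. Call a power of two $d$ \emph{admissible} if $N_{k-1}^2\le d\le R_k/2$, and put
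\[
\nu(d)=\big\lceil8N_k\psi(2d)/\delta\big\rceil.
\]
Since $\nu$ is non-increasing, there is a list of admissible numbers in which exactly $\nu(d)$ entries are at least $d$, for each admissible $d$. Each entry is at least the sum of $d/2$ over the admissible $d$ not exceeding it. Moreover, $2d\,\psi(2d)\ge\Psi(4d)-\Psi(2d)$. By (\ref{Eq:Mass}), the sum of the list is therefore at least
\[
\sum_d\frac d2\,\nu(d)\ge\frac{2N_k}{\delta}\sum_d2d\,\psi(2d)\ge\frac{2N_k}{\delta}\big(\Psi(2R_k)-\Psi(2N_{k-1}^2)\big)\ge N_k.
\]
Arrange the list in non-increasing order. Each entry divides both $N_k$ and the sum of the entries before it, so some partial sum equals $N_k$. Let $S_k$ consist of the partial sums up to that one, translated by all multiples of $N_k$. Its gaps are multiples of $N_{k-1}$ that exceed $D_k$, so b) and c) hold.

\smallskip
\noindent\emph{The bounds.} Let $r_{k-1}<i\le r_k$, and note that $r_k<R_k$. Let $d_*$ be the least admissible number with $2d_*>i$. A gap $d$ with $d+D_k>i$ has $2d>i$, and so $d\ge d_*$. There are at most $\nu(d_*)\le8N_k\psi(i)/\delta+1$ such gaps per period. The second inequality in (\ref{Eq:Mass}) gives $\delta/2\le N_k\psi(R_k)\le N_k\psi(i)$. By Lemma \ref{Lem:Upper},
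\[
\hg_i\le\frac{8\psi(i)}{\delta}+\frac2{N_k}\le\frac{12\,\psi(i)}{\delta}.
\]
This holds for all $i>r_0$, and Lemma \ref{Lem:Positive} supplies the remaining claims.
\end{proof}

\begin{remark}
\label{Rem:Lambda}
By (\ref{Eq:Lambda}), the proof applies to $\psi=\lambda$ with any $\delta<1/5$. Together with Theorem \ref{Thm:Lower}, this places the infimum of $\limsup_i\hg_i/\lambda(i)$ over all non-terminating plants in the interval $[1,60]$.
\end{remark}

\section{The Role of the Control Input}
\label{Sec:Input}

\subsection{Plants Without a Control Input}
\label{SSec:Autonomous}

The clocks of Section \ref{Sec:Construction} are cheap because their digits are inputs, which the model does not have to predict. When $m=1$, the digits must be outputs, and the limit changes.

\begin{thm}
\label{Thm:Autonomous}
Let $m=1$ and $p\ge2$.
\begin{enumerate}[a)]
\item For every plant (\ref{Eq:Plant}) and every $n$ with $\hg_n>0$, we have $\Gamma_n\ge\log_pn-2$.
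\item Some non-terminating plant has $\Gamma_n\le\log_pn+O((\log n)^{2/3})$.
\item Some non-terminating plant has $\hg_i\le9/i$ for all $i$.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that $\hg_n>0$. Take a simple cycle of $M_n$ through an ambiguous state, with length $\ell$ and corresponding $n$-loop $z$. If $s$ is uniformly distributed modulo $\ell$, then $z[s,s+n)$ is uniform on $\ell$ words. Given $z[s,s+j)$, where $1\le j<n$, the next symbol is determined unless that word is ambiguous, an event of probability at most $\hg_j$. The chain rule for entropy, in base $p$, therefore gives $\log_p\ell\le1+\Gamma_{n-1}$, where $\Gamma_0=0$. Hence $\hg_n\ge1/\ell\ge p^{-1-\Gamma_{n-1}}$, and
\[
p^{\Gamma_n}\ge p^{\Gamma_{n-1}}(1+\hg_n\ln p)\ge p^{\Gamma_{n-1}}+\frac{\ln p}{p}.
\]
The same holds at all smaller indices, so $p^{\Gamma_n}\ge n(\ln p)/p\ge n/p^2$. This proves a).

For b) and c), let $\Y=\{0,\dots,p-1\}$. A \emph{pattern} is a periodic sequence over $\Y$ in which some positions, the \emph{holes}, are left blank. A word \emph{fits} a pattern at phase $\phi$ if, when placed at position $\phi$, it agrees with the pattern outside the holes. For $s\ge2$, a \emph{frame} is a word
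\[
0^s\,1\,v_1\,1\,v_2\,1\cdots v_s\,1,\qquad v_j\in\Y^{s-1},
\]
of length $F=s^2+s+1$. We call the first of its $s^2-s$ free digits the slot. The others hold a counter in base $p$, most significant digit first. The pattern $B_s$ lists the frames with counter values $0,1,2,\dots$ cyclically. The slot is a hole when the counter is zero, and it contains $0$ otherwise. Thus $B_s$ has period $L_s=Fp^{s^2-s-1}\ge(s+1)^2$, with one hole per period.

A word of length $(s+1)^2=F+s$ fits $B_s$ at no more than one phase modulo $L_s$. Indeed, if it fits, then it contains $0^s$, which occurs only at the start of a frame, so the frame boundaries are known. Its first $F$ symbols consist of a suffix of one frame and the complementary prefix of the next. The low digits of the first counter determine the low digits of the second, and the high digits of the second are visible. The phase is thus determined.

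Now fix integers $s_1,s_2,\ldots\ge2$. Let $A_0$ be the pattern consisting of holes only, and obtain $A_k$ by writing $B_{s_k}$ into the successive holes of $A_{k-1}$. Then $A_k$ has period $H_k=L_{s_1}\cdots L_{s_k}$, with one hole per period. Put $W_k=(s_k+1)^2H_{k-1}$, where $H_0=1$, so that $W_k\le H_k<W_{k+1}$. By induction, a word of length $W_k$ fits $A_k$ at no more than one phase modulo $H_k$: Its phase modulo $H_{k-1}$ is determined, and its $(s_k+1)^2$ symbols in the holes of $A_{k-1}$ determine the rest.

Choose $\omega\in\Y^{\Z}$ agreeing with every $A_k$ outside its holes, and consider the plant
\[
x(t+1)=x(t)+1,\qquad y(t)=\omega(\lfloor x(t)\rfloor).
\]
If some $\hg_i$ vanished, the states of $M_i$ visited infinitely often along $\omega$ would all be unambiguous, and $\omega$ would be eventually periodic. By uniqueness of phases, its period would be divisible by every $H_k$, which is impossible. The plant is therefore non-terminating.

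Let $i>W_k$. Each $i$-factor of an $i$-loop fits $A_k$ at a unique phase. Consecutive factors have consecutive phases, because they overlap in at least $W_k$ symbols. A factor can be ambiguous only if the next position is a hole of $A_k$. Hence
\[
\hg_i\le1/H_k\qquad\text{for }i>W_k.
\]
Taking $s_k=2$ for all $k$ gives $W_1=9$ and $W_{k+1}=9H_k$, which proves c). Taking $s_k=k+1$ gives, for $W_k<n\le W_{k+1}$,
\[
\Gamma_n\le\sum_{j=1}^{k+1}(s_j+1)^2=\frac{k^3}3+O(k^2),\qquad
\log_pn\ge\sum_{j=1}^{k-1}(s_j^2-s_j-1)=\frac{k^3}3-O(k^2),
\]
which proves b).
\end{proof}

\subsection{The Exact Gains}

A plant can also limit how often its input displays a given word, on a time scale that short windows cannot see. This lowers the exact gains, but by Theorem \ref{Thm:Lower} it cannot make the bounds summable.

\begin{prop}
\label{Prop:Exact}
For every positive sequence $\psi$, there are a plant with $m=2$, $p=3$ and output maps such that $0<\gamma_i\le\psi(i)$ for all $i\ge2$, while $\sum_i\hg_i=\infty$.
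\end{prop}

\begin{proof}
Take finite binary words as states and append the inputs, as in Section \ref{Sec:Construction}. Set $g(x)=\dagger$ if, for some $j\ge1$, the word $x$ contains two occurrences of $1^j0$ at distance less than $1/\psi(j+1)$. Otherwise set $g(x)=1$ if $x$ ends with $01^j0$ for some odd $j$, and $g(x)=0$ if not.

Let $M_i$ predict $\dagger$ if the last output was $\dagger$. Otherwise let it predict $1$ if the inputs in its window end with $01^j0$ for some odd $j$, and $0$ if not. Replace any infeasible prediction by a feasible one, which adds no errors. Apart from the first $i$ steps and the first $\dagger$, errors occur only when $g(x(t))\ne\dagger$ and $x(t)$ ends with $1^{i-1}0$. Such times are at least $1/\psi(i)$ apart, so $\gamma_i\le\psi(i)$.

Now start from the empty word and repeat the input $0^R1^i0^R1^{i+1}$, with $R$ so large that $\dagger$ never occurs. Just after the first $0$ following each run of ones, the window holds the inputs $1^{i-1}0$ and the outputs $0^i$. The output of the plant alternates between $0$ and $1$ at these times, so $\gamma_i>0$. The plant is thus non-terminating, and Theorem \ref{Thm:Lower} applies.
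\end{proof}

\section{Conclusions and Future Work}
\label{Sec:Conclusions}

We showed that the gain bounds of the input-output construction either vanish at a finite index or have a divergent sum. For unit weights, the slowest possible divergence is $\log^*n$ in general, and $\log_pn$ to leading order for plants without a control input. We also characterized the attainable rates among positive non-increasing rates of order $o(1/(i\ln i))$.

Two questions remain open:
\begin{enumerate}
\item We have not determined the best constant in Remark \ref{Rem:Lambda}, nor the attainable rates outside the class covered by Theorem \ref{Thm:Rates}.
\item Our extremal plants check a hierarchy of counters. We do not know whether a piecewise affine plant with finitely many pieces and a polyhedral sensor can have $0<\hg_i=o(1/i)$.
\end{enumerate}

\end{document}
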